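# On the Closedness of Linear Images of Convex Cones Without Niceness

Claude

*Autonomous unpublished manuscript*

Pataki gave a condition on feasible directions that is necessary for the closedness of a linear image $M^*K^*$, and sufficient when the cone $K$ is nice. Working in finite dimensions, we (1) strengthen this condition so that it is necessary and sufficient for every closed convex cone; (2) show that for a class that we call *decent* cones, the strengthened condition is Pataki's condition together with one redundancy test; and (3) characterize, for every closed convex cone, when the system $Mx\in K$ has a Lipschitz error bound. Decent cones include all nice cones, all cones of dimension at most three, the quantum relative entropy cone and its dual, and their products. They also include all cones defined by finitely many linear matrix inequalities and quantum relative entropy inequalities without auxiliary variables. For these last cones, closedness is equivalent to a Lipschitz error bound.

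*Key words:* closedness; linear image; nice cone; exponential cone; quantum relative entropy; error bound

## 1. Introduction

Let $M$ be a linear map between Euclidean spaces, and let $K$ be a closed convex cone in its target space. Farkas' lemma holds for the system $Mx\in K$ exactly when $M^*K^*$ is closed, where $M^*$ is the adjoint and $K^*$ the dual cone. Throughout the paper we put
$$L=\mathcal R(M),\qquad C=L\cap K,\qquad \bar x\in\operatorname{ri}C,\qquad F=\operatorname{face}(\bar x,K),\qquad T=\operatorname{cl}\operatorname{dir}(\bar x,K).$$
Here $\operatorname{face}(x,K)$ is the smallest face of $K$ containing $x$, and $\operatorname{dir}(x,K)$ is the cone of feasible directions at $x$.

Pataki [15, Theorem 1.1] proved that
$$L\cap\operatorname{dir}(\bar x,K)=L\cap\operatorname{cl}\operatorname{dir}(\bar x,K)\tag{DIR}$$
is necessary for $M^*K^*$ to be closed, and sufficient if $K^*+F^\perp$ is closed. A cone is *nice* if the latter set is closed for each of its faces. Nice cones are facially exposed [16], and this excludes cones that are now in everyday use, beginning with the exponential cone [9]. So we ask:

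$$\boxed{\text{What must be added to (DIR) when } K \text{ is not nice?}}$$

### 1.1. The main results

The answer is simplest for the following class of cones.

**Definition 1.1.** Let $F$ be any face of $K$. A point $x\in F$ is *visible* if $\langle y,x\rangle=0$ for some $y\in K^*\setminus F^\perp$. A relative boundary point of $F$ that is not visible is *hidden*.

A *witness set* for $F$ is a compact, possibly empty, set
$$Q\subseteq (K^*+F^\perp)\setminus F^\perp$$
such that each visible point of $F$ is orthogonal to some member of $Q$. The face $F$ is *decent* if it has a witness set, and *strongly decent* if it has one contained in $K^*$. The cone $K$ is (strongly) decent if all its faces are.

Thus a boundary point of $F$ is hidden if every hyperplane that supports $K$ there contains all of $F$. A witness set depends on $K$ and $F$, but not otherwise on $M$.

**Theorem 1.1 (Main Theorem).** *For every closed convex cone $K$, the set $M^*K^*$ is closed if and only if*

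(i) *$L\cap(K+S)=L\cap\operatorname{cl}(K+S)$ for every subspace $S\subseteq\operatorname{lin}C$ with $\operatorname{cl}(K+S)=T$.*

*The next two conditions are equivalent to each other, and necessary for closedness:*

(ii) *$L\cap\operatorname{dir}(x,K)=L\cap\operatorname{cl}\operatorname{dir}(x,K)$ for every $x\in C$ with $\operatorname{cl}\operatorname{dir}(x,K)=T$;*

(iii) *(DIR) holds, and $L$ contains no hidden point of $F$.*

*If $F$ is decent, with witness set $Q$, then they are also sufficient, and are equivalent to*

(iv) *(DIR) holds, and $L\cap\operatorname{lin}F\cap Q^*=L\cap K$.*

Since $\operatorname{dir}(x,K)=K+\mathbb Rx$, conditions (DIR), (ii), and (i) apply the same test to one line, to a family of lines, and to a family of subspaces. Condition (iv) replaces the family by a single comparison of two closed convex cones.

If $K^*+F^\perp$ is closed, then it equals $F^*$. In that case $F$ has no hidden points, and the unit vectors of $F^*\cap\operatorname{lin}F$ form a witness set. So (iii) reduces to (DIR), and we recover Pataki's criterion.

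A uniform version of (iii) is exact for all cones, and it characterizes a property stronger than closedness. Define
$$\mu(x)=\operatorname{dist}\bigl(-\bar x,\operatorname{cl}\operatorname{dir}(x,K)\bigr),\qquad \beta=\inf\{\mu(x)\mid x\in C\setminus\operatorname{ri}C\},$$
with $\inf\emptyset=+\infty$. A point $x\in F$ is visible exactly when $\mu(x)>0$.

**Theorem 1.2.** *For every closed convex cone $K$, the following are equivalent:*

(a) *there is $\kappa$ such that $\operatorname{dist}(z,L\cap K)\le\kappa\operatorname{dist}(z,K)$ for all $z\in L$;*

(b) *there is $\kappa'$ such that every $b\in\operatorname{cl}M^*K^*$ equals $M^*y$ for some $y\in K^*$ with $\|y\|\le\kappa'\|b\|$;*

(c) *(DIR) holds, and $\beta>0$.*

*If $F$ is strongly decent, then each of them is equivalent to the closedness of $M^*K^*$.*

It remains to show that decent cones go well beyond nice ones. Following Lourenço [11], call $K$ *amenable* if (a) holds whenever $L$ is the span of a face. The *quantum relative entropy cone* is
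$$\mathcal D_n=\{(t,X,Y)\mid X,Y\succeq0,\ \mathcal R(X)\subseteq\mathcal R(Y),\ t\ge\operatorname{tr}X(\log X-\log Y)\}.$$
The matrices are of order $n$, and may be taken real symmetric or complex Hermitian.

**Theorem 1.3.**

(a) *A closed convex cone is nice if and only if it is decent and facially exposed. It is amenable if and only if it is strongly decent and facially exposed.*

(b) *Let $K=A^{-1}(K_1\times\dots\times K_m)$, where $A$ is any linear map. Suppose that each $K_i$ is an amenable cone, a closed convex cone whose proper faces are polyhedral, or a quantum relative entropy cone. Then $K$ is strongly decent. If nice factors are also allowed, then $K$ is decent.*

(c) *The dual cone $\mathcal D_n^*$ is strongly decent. Finite products of (strongly) decent cones are (strongly) decent.*

Part (b) covers all closed convex cones of dimension at most three. It covers the exponential cone, which is $\mathcal D_1$ in other coordinates. It also covers the vector relative entropy cone ($X,Y$ diagonal), the von Neumann entropy cone ($Y=sI$), and the log-determinant cone ($X=sI$). These may be combined with semidefinite and other hyperbolicity cones, which are amenable [12]. By part (c), the Main Theorem gives the pointwise test (iii) for linear images of $\mathcal D_n$ itself as well.

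### 1.2. Literature review

Exact closedness criteria of other kinds are known. Auslender [1] treats general closed sets, and Bauschke and Borwein [3] use the strong conical hull intersection property. The following works are closer to ours.

- Liu and Pataki [10] characterize closedness for arbitrary closed convex cones. Their criterion uses facial reduction sequences for both $K$ and $K^*$, in which each term is constrained by the preceding ones. Our conditions involve no such recursion. For decent cones, they only require comparing the intersections of $L$ with cones determined by $F$.
- Pataki [16] studies the closedness of $K^*+F^\perp$. His Corollary 1 shows how nonexposed faces obstruct it, which is essentially the necessity of (iii) for $L=\operatorname{lin}F$. He also observes that facial exposedness, together with a suitable passage to limits, would give niceness. The compactness in Definition 1.1 plays that role, without assuming facial exposedness.
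- Roshchina [20] found a facially exposed cone that is not nice. Roshchina and Tunçel [21] give a necessary condition for niceness using tangent cones, and a sufficient one using iterated tangent cones.
- Kostyukova, Tchemisova, and Dudina [8] characterize uniform duality for one cone that is not nice, the copositive cone.
- Lourenço [11] proves error bounds for amenable cones, and Lindstrom, Lourenço, and Pong [9] do so for the exponential cone. Theorem 1.2 identifies exactly those homogeneous systems whose error bound is Lipschitz.

Several ingredients of our proofs are classical. The exactness of (i) comes from a short separation argument, of the kind used to extend positive functionals; see Bauer [2]. The equivalence of (a) and (b) in Theorem 1.2 is known from Bauschke, Borwein, and Li [4]. Characterizations of (a) by uniform conditions on whole normal cones are also known [13], whereas (c) asks for one normal at each boundary point. The step towards an interior point in its proof follows Robinson [18]. The main contributions are the reduction to (ii)–(iv) for decent cones, and the proof that the entropy cones are decent.

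Section 2 collects preliminaries. Section 3 proves Theorems 1.1 and 1.2, and §4 proves Theorem 1.3. Section 5 makes the test explicit for entropy constraints and gives examples. Section 6 treats sums of cones.

## 2. Preliminaries and notation

### 2.1. Cones and faces

We write $\operatorname{lin}$ for the linear span, $\operatorname{rb}$ for the relative boundary, and $\operatorname{cone}$ for the generated convex cone, with $\operatorname{cone}\emptyset=\{0\}$. For any set $Q$ we put $Q^*=\{z\mid\langle q,z\rangle\ge0\ \forall q\in Q\}$.

We use three standard facts about a closed convex cone $E$; see Rockafellar [19, §§6, 11, 16].

If $x\in\operatorname{ri}E$ and $y\in E^*$, then
$$\langle y,x\rangle=0\iff y\in E^\perp.\tag{1}$$
If the range of a linear map $A$, respectively a subspace $S$, meets $\operatorname{ri}E$, then
$$(A^{-1}E)^*=A^*E^*,\qquad\text{respectively}\qquad(S\cap E)^*=E^*+S^\perp.\tag{2}$$
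Finally,
$$\operatorname{dist}(z,E)=\max\{-\langle y,z\rangle\mid y\in E^*,\ \|y\|\le1\}.\tag{3}$$

By (1), visible points of $F$ lie in $\operatorname{rb}F$. The dual of $\operatorname{dir}(x,K)$ is $K^*\cap x^\perp$. In particular, $T^*$ is the complementary face $F^\triangle=K^*\cap F^\perp$, and
$$\mu(x)=\max\{\langle y,\bar x\rangle\mid y\in K^*\cap x^\perp,\ \|y\|\le1\}.\tag{4}$$

### 2.2. The minimal face

Put $L_0=\operatorname{lin}C$. Since $\bar x$ lies in the relative interiors of both $C$ and $F$,
$$C=L\cap F,\qquad \operatorname{ri}C=L\cap\operatorname{ri}F,\qquad L_0=L\cap\operatorname{lin}F.$$
For a subspace $S\subseteq L_0$ we have
$$L\cap(K+S)=C+S,\qquad\text{and}\qquad C+S=L_0\iff S\cap\operatorname{ri}C\ne\emptyset.\tag{5}$$
The first statement is immediate. For the second, suppose $s\in S\cap\operatorname{ri}C$ and $z\in L_0$. Then $z+\lambda s\in C$ for large $\lambda$. Conversely, if $-\bar x=c+s$ with $c\in C$ and $s\in S$, then $-s=\bar x+c\in\operatorname{ri}C$.

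Taking $S=\mathbb R\bar x$ shows that
$$\text{(DIR)}\iff L\cap T=L_0.\tag{6}$$

### 2.3. Relative entropy

Let $D(X\|Y)=\operatorname{tr}X(\log X-\log Y)$ if $X,Y\succeq0$ and $\mathcal R(X)\subseteq\mathcal R(Y)$, with logarithms taken on the ranges. Otherwise let $D(X\|Y)=+\infty$. We use the following properties; see Ohya and Petz [14].

The function $D$ is lower semicontinuous, jointly convex, and positively homogeneous. So its epigraph $\mathcal D_n$ is a closed convex cone. It satisfies Klein's inequality
$$D(X\|Y)\ge\operatorname{tr}X-\operatorname{tr}Y.\tag{7}$$
For an orthogonal projector $P$ and $P'=I-P$, it satisfies the pinching inequality
$$D(X\|Y)\ge D(PXP\|PYP)+D(P'XP'\|P'YP').\tag{8}$$
We also use the operator monotonicity of the logarithm: $0\prec X\preceq Y$ implies $\log X\preceq\log Y$ [5]. The conjugate transpose of $w$ is $w^\dagger$.

## 3. Main results on closedness and error bounds

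The first lemma separates the part of the problem that (DIR) settles from the part that it does not. Its proof includes Pataki's argument for the necessity of (DIR).

**Lemma 3.1.** *The set $M^*K^*$ is closed if and only if (DIR) holds and $C^*=K^*+L_0^\perp$.*

**Proof.** The null space of $M^*$ is $L^\perp$, and $\operatorname{cl}(K^*+L^\perp)=C^*$. So $M^*K^*$ is closed if and only if $K^*+L^\perp=C^*$.

Taking duals in (6), we see that (DIR) means $\operatorname{cl}(F^\triangle+L^\perp)=L_0^\perp$. A convex set that is dense in a subspace equals that subspace. Hence (DIR) is equivalent to
$$F^\triangle+L^\perp=L_0^\perp,\tag{9}$$
where the inclusion $\subseteq$ always holds.

Suppose $K^*+L^\perp=C^*$. Any $u\in L_0^\perp$ can then be written as $y+l$ with $y\in K^*$ and $l\in L^\perp$. We get $\langle y,\bar x\rangle=0$, so $y\in F^\triangle$, and (9) follows. Also $C^*=K^*+L^\perp\subseteq K^*+L_0^\perp\subseteq C^*$.

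Conversely, (9) and $C^*=K^*+L_0^\perp$ give $C^*=K^*+F^\triangle+L^\perp=K^*+L^\perp$. □

**Proof of the Main Theorem.** Call a subspace $S\subseteq L_0$ *admissible* if $\operatorname{cl}(K+S)=T$. Taking duals, and using $F^\perp\subseteq S^\perp$, we obtain
$$S\text{ is admissible}\iff K^*\cap S^\perp\subseteq F^\perp.\tag{10}$$
The subspace $\mathbb R\bar x$ is admissible. For any admissible $S$,
$$L\cap(K+S)=C+S\subseteq L_0\subseteq L\cap T=L\cap\operatorname{cl}(K+S).$$
By (5) and (6), the two outer sets agree if and only if
$$\text{(DIR) holds, and } S\cap\operatorname{ri}C\neq\emptyset.\tag{11}$$

*$M^*K^*$ closed ⇒ (i).* By Lemma 3.1, (DIR) holds. Let $S\subseteq L_0$ be a subspace that misses $\operatorname{ri}C$. Separation gives $u\in C^*\cap S^\perp$ with $\langle u,\bar x\rangle>0$. By Lemma 3.1, some $y\in K^*$ agrees with $u$ on $L_0$. Then $y\in S^\perp$ and $y\notin F^\perp$, so $S$ is not admissible. Thus (11) holds for all admissible $S$.

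*(i) ⇒ $M^*K^*$ closed.* The choice $S=\mathbb R\bar x$ gives (DIR). By Lemma 3.1, it remains to show that each $u\in C^*$ lies in $K^*+L_0^\perp$. We may assume $u\notin L_0^\perp$, so that $u$ is positive on $\operatorname{ri}C$.

The subspace $S=L_0\cap u^\perp$ violates (11), so it is not admissible. By (10) and (1), there is $y\in K^*\cap S^\perp$ with $\langle y,\bar x\rangle>0$. Scale it so that $\langle y,\bar x\rangle=\langle u,\bar x\rangle$. Since $L_0=S+\mathbb R\bar x$, we have $u-y\in L_0^\perp$.

*(i) ⇒ (ii) ⇔ (iii).* Condition (ii) is (i) restricted to the subspaces $\mathbb Rx$ with $x\in C$. By (10), $\mathbb Rx$ is admissible exactly when $x$ is not visible.

Moreover, $\mathbb Rx$ meets $\operatorname{ri}C$ exactly when $x\in\operatorname{ri}C$. Indeed, if $\lambda x\in\operatorname{ri}C$ with $\lambda\le0$, then $0\in\operatorname{ri}C$, and $C$ is a subspace. So by (11), condition (ii) says that (DIR) holds and all points of $\operatorname{rb}C=L\cap\operatorname{rb}F$ are visible. This is (iii).

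Now let $Q$ be a witness set, and put $E=\operatorname{lin}F\cap Q^*$. Since $Q\subseteq F^*\setminus F^\perp$, we have $F\subseteq E$, and $\langle q,\bar x\rangle>0$ for all $q\in Q$.

*(iii) ⇒ (iv).* Suppose $z\in(L\cap E)\setminus F$. The segment from $\bar x$ to $z$ leaves $F$ at a point
$$x=(1-\lambda)\bar x+\lambda z\in L\cap\operatorname{rb}F,\qquad 0<\lambda<1.$$
For all $q\in Q$ we have $\langle q,x\rangle\ge(1-\lambda)\langle q,\bar x\rangle>0$. So $x$ is not visible, contrary to (iii).

*(iv) ⇒ $M^*K^*$ closed.* Let $Q'$ be the orthogonal projection of $Q$ onto $\operatorname{lin}F$. Its convex hull is compact, and it misses the origin because $\langle\cdot,\bar x\rangle$ is positive on it. Hence $\operatorname{cone}Q'$ is closed, and so is the orthogonal sum $\operatorname{cone}Q'+F^\perp$. Therefore
$$E^*=\operatorname{cone}Q+F^\perp\subseteq K^*+F^\perp.$$
From $F\subseteq E\subseteq\operatorname{lin}F$ we get $\bar x\in\operatorname{ri}E$. By (iv), $C=L_0\cap E$. So (2) and $F^\perp\subseteq L_0^\perp$ give
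$$C^*=E^*+L_0^\perp\subseteq K^*+L_0^\perp\subseteq C^*.$$
Lemma 3.1 completes the proof. □

A hidden point also yields an explicit vector that is missing from the image.

**Corollary 3.1.** *Let $x\in L$ be a hidden point of $F$, and choose $v\in F^*\setminus F^\perp$ with $\langle v,x\rangle=0$. Then $M^*v\in\operatorname{cl}M^*K^*\setminus M^*K^*$.*

**Proof.** Such a $v$ exists because $x\in\operatorname{rb}F$. It lies in $C^*=\operatorname{cl}(K^*+L^\perp)$, so $M^*v$ is in the closure. If $M^*v=M^*y$ with $y\in K^*$, then $y$ agrees with $v$ on $L$. Hence $\langle y,x\rangle=0<\langle y,\bar x\rangle$, and $x$ would be visible. □

**Remark 3.1.** Some assumption is needed for (ii) and (iii) to be sufficient. Take a facially exposed cone with a face $F$ for which $K^*+F^\perp$ is not closed [20], and let $L=\operatorname{lin}F$. Then (DIR) holds and there are no hidden points, but the image is not closed.

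**Remark 3.2.** Once an extra linear inequality is allowed, Definition 1.1 is exactly what a test of the form (iv) requires. Let $Q\subseteq(K^*+F^\perp)\setminus F^\perp$ be compact, but not a witness set. Then some visible point $x$ satisfies $\langle q,x\rangle>0$ for all $q\in Q$.

Consider the cone $K\times\mathbb R_+$ and the map $(a,b)\mapsto(a\bar x+bx,\,b)$. Since $x$ is visible, both the feasible set and the image of the dual cone equal $\mathbb R^2_+$. In particular, the image is closed. But for small $\varepsilon>0$, the infeasible point $(-\varepsilon,1)$ satisfies $b\ge0$ and all inequalities from $Q$. So the test gives the wrong answer.

**Proof of Theorem 1.2.** The map $M^*$ is injective on $L$ and vanishes on $L^\perp$. Hence (b) is equivalent to the following statement:

(b′) There is $\kappa>0$ such that every $u\in C^*\cap L$ agrees on $L$ with some $y\in K^*$ satisfying $\|y\|\le\kappa\|u\|$.

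*(a) ⇒ (b′).* For $u\in C^*\cap L$ and $z\in L$, (3) gives
$$-\langle u,z\rangle\le\|u\|\operatorname{dist}(z,C)\le\kappa\|u\|\operatorname{dist}(z,K).$$
The right side is sublinear in $z$. By the Hahn–Banach theorem, some $y$ agrees with $u$ on $L$ and satisfies $-\langle y,z\rangle\le\kappa\|u\|\operatorname{dist}(z,K)$ for all $z$. Taking $z\in K$ gives $y\in K^*$. Taking $z=-y$ gives $\|y\|\le\kappa\|u\|$.

*(b′) ⇒ (c).* The image is closed, so (DIR) holds. Choose $r>0$ so that $C$ contains the closed ball of radius $r$ about $\bar x$ in $L_0$. For $x\in\operatorname{rb}C$, take a unit vector $u\in C^*\cap L_0$ orthogonal to $x$. Then $\langle u,\bar x\rangle\ge r$. The vector $y$ from (b′) shows, by (4), that $\mu(x)\ge r/\kappa$.

*(c) ⇒ (a).* First let $z\in L_0\setminus C$. Let $\lambda>0$ be least with $x=z+\lambda\bar x\in C$, so that $x\in\operatorname{rb}C$. If $y$ attains the maximum in (4), then
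$$\operatorname{dist}(z,K)\ge-\langle y,z\rangle=\lambda\mu(x)\ge\lambda\beta.$$
Since $\operatorname{dist}(z,C)\le\lambda\|\bar x\|$, we obtain
$$\operatorname{dist}(z,C)\le\frac{\|\bar x\|}{\beta}\operatorname{dist}(z,K)\qquad(z\in L_0).\tag{12}$$

Next, $\operatorname{dist}(\cdot,T)$ is invariant under translation by $L_0$. By (6), it is positive on the unit sphere of $L\cap L_0^\perp$. By compactness, and since $K\subseteq T$, there is $\alpha>0$ with
$$\alpha\operatorname{dist}(z,L_0)\le\operatorname{dist}(z,T)\le\operatorname{dist}(z,K)\qquad(z\in L).$$
Apply (12) to the projection of $z$ onto $L_0$ and use the triangle inequality. This gives (a) with
$$\kappa=\frac1\alpha+\Bigl(1+\frac1\alpha\Bigr)\frac{\|\bar x\|}{\beta}.$$

Finally, (b) always implies closedness. Conversely, suppose that the image is closed and that $Q\subseteq K^*$ is a witness set. By (iii), each point of $\operatorname{rb}C$ is orthogonal to some $q\in Q$. So (4) and compactness give $\beta\ge\inf_{q\in Q}\langle q,\bar x\rangle/\|q\|>0$, and (c) holds. □

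## 4. Decent cones

In this section $F$ denotes an arbitrary face of the cone under discussion.

### 4.1. Basic classes and operations

**Proposition 4.1.** *Nice cones are decent. Amenable cones, and closed convex cones whose proper faces are polyhedral, are strongly decent. Each of these three classes is closed under passing to faces.*

**Proof.** For a nice cone, the unit vectors of $F^*\cap\operatorname{lin}F$ form a witness set.

For an amenable cone, apply Theorem 1.2 with $L=\operatorname{lin}F$. It gives $\beta>0$. By (4), the set $\{y\in K^*\mid\|y\|\le1,\ \langle y,\bar x\rangle\ge\beta\}$ is a witness set.

Suppose $F$ is polyhedral. By (1), the set $K^*\cap x^\perp$ depends only on the smallest face containing $x$. For each of the finitely many faces of $F$ whose relative interior points are visible, choose a vector of $K^*\setminus F^\perp$ orthogonal to that face. These vectors form a witness set. For the face $F=K$, use the unit vectors of $K^*\cap\operatorname{lin}K$.

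For the last statement, let $F\subseteq G$ be faces of $K$. Niceness passes to $G$ because $K^*+F^\perp\subseteq G^*+F^\perp\subseteq F^*$. Amenability passes to $G$ because $\operatorname{dist}(\cdot,K)\le\operatorname{dist}(\cdot,G)$. The third class is clear. □

**Proposition 4.2.**

(a) *If $Q_i$ is a witness set for a face $F_i$ of $K_i$, $i=1,2$, then $(Q_1\times\{0\})\cup(\{0\}\times Q_2)$ is a witness set for the face $F_1\times F_2$ of $K_1\times K_2$.*

(b) *If every face of $K$, regarded as a cone in its own right, is (strongly) decent, then $A^{-1}K$ is (strongly) decent for every linear map $A$.*

**Proof.** (a) Suppose that $(y_1,y_2)$ shows $(x_1,x_2)$ to be visible. Both $\langle y_i,x_i\rangle$ are nonnegative, so both vanish. At least one $y_i$ is outside $F_i^\perp$, and then $x_i$ is visible in $F_i$.

(b) Let $G$ be the smallest face of $K$ containing $\mathcal R(A)\cap K$. Then $K'=A^{-1}K$ equals $A^{-1}G$, and $\mathcal R(A)$ meets $\operatorname{ri}G$. So $(K')^*=A^*G^*$ by (2).

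Let $F'$ be a face of $K'$, let $x'\in\operatorname{ri}F'$, and put $F=\operatorname{face}(Ax',G)$. Then $AF'\subseteq F$, so $A^*F^\perp\subseteq(F')^\perp$. Take a witness set $Q$ for $F$ in $G$. The compact set $A^*Q$ lies in $(K')^*+(F')^\perp$, and lies in $(K')^*$ if $Q\subseteq G^*$. It misses $(F')^\perp$, because $\langle q,Ax'\rangle>0$ for $q\in Q$.

If $z\in F'$ is visible, then some $y\in G^*$ satisfies $\langle y,Az\rangle=0<\langle y,Ax'\rangle$. So $Az$ is visible in $F$, and $z$ is orthogonal to a member of $A^*Q$. □

### 4.2. The quantum relative entropy cone

For subspaces $V\subseteq W$, define
$$\mathcal D(V,W)=\{(t,X,Y)\in\mathcal D_n\mid\mathcal R(X)\subseteq V,\ \mathcal R(Y)\subseteq W\}.$$
This is a face of $\mathcal D_n$, since the range conditions define faces of the semidefinite cone.

Let $F$ be any face of $\mathcal D_n$, and let $(\bar t,\bar X,\bar Y)\in\operatorname{ri}F$. We call $V=\mathcal R(\bar X)$ and $W=\mathcal R(\bar Y)$ the *supports* of $F$. The face $\mathcal D(V,W)$ meets $\operatorname{ri}F$, so it contains $F$. A point $(t,X,Y)\in F$ is *full* if $\mathcal R(X)=V$ and $\mathcal R(Y)=W$.

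**Lemma 4.1.** *Exactly one of the following holds:*

(1) *$F=\mathcal D(V,W)$, and every full point with $t>D(X\|Y)$ lies in $\operatorname{ri}F$;*

(2) *$F$ lies in the graph of $D$, and every full point of $F$ lies in $\operatorname{ri}F$.*

**Proof.** Let $\Omega$ be the set of positive semidefinite pairs with ranges exactly $V$ and $W$. It is relatively open and convex, and $D$ is real analytic on it. In particular, the points over $\Omega$ with $t>D(X\|Y)$ lie in $\operatorname{ri}\mathcal D(V,W)$. If $\bar t>D(\bar X\|\bar Y)$, then the faces $F$ and $\mathcal D(V,W)$ share a relative interior point, and (1) follows.

Suppose that $p=(\bar t,\bar X,\bar Y)$ lies on the graph. The function $t-D(X\|Y)$ is concave and nonnegative on $F$, and vanishes at $p\in\operatorname{ri}F$. So it vanishes on $F$.

Let $x\in F$ be full, and put $x(s)=p+s(x-p)$. The matrix part of $x(s)$ stays in $\Omega$ on an open interval containing $[0,1]$. On this interval, $t(s)-D(X(s)\|Y(s))$ is analytic. It vanishes on $[0,1]$, hence identically. Thus $x(s)\in\mathcal D_n$ for some $s>1$. Since $F$ is a face, $x(s)\in F$, and therefore $x\in\operatorname{ri}F$. □

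We call the faces in (2) *graph faces*. They are the faces that do not contain $(1,0,0)$. The next lemma is the source of hidden points.

**Lemma 4.2.** *Let $x=(t,X,Y)\in\mathcal D_n$, and let $w$ be a unit vector orthogonal to $\mathcal R(X)$ but not to $\mathcal R(Y)$. Then there are $\rho>0$ and $c\in\mathbb R$ such that*
$$x_\varepsilon=(t+\rho\varepsilon\log\varepsilon+c\varepsilon,\ X+\varepsilon ww^\dagger,\ Y+\varepsilon ww^\dagger)\in\mathcal D_n\qquad(0<\varepsilon\le\tfrac12).$$
*Consequently, if $(\tau,A,B)$ with $\tau\ge0$ is orthogonal to $x$ and has nonnegative inner product with all $x_\varepsilon$, then $\tau=0$.*

**Proof.** Write $X_\varepsilon,Y_\varepsilon$ for the two perturbed matrices, and work on the space $\mathcal R(Y)+\operatorname{lin}\{w\}$. Let $P$ be the projector onto $\mathcal R(Y)$, and put $\rho=\|Pw\|^2>0$. Choose $\gamma>0$ with $Y\succeq2\gamma P$ and $Y+ww^\dagger\succeq\gamma I$. Then
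$$Y_\varepsilon=(1-\varepsilon)Y+\varepsilon(Y+ww^\dagger)\succeq\gamma\bigl(P+\varepsilon(I-P)\bigr).$$
Operator monotonicity gives
$$w^\dagger(\log Y_\varepsilon)w\ge\log\gamma+(1-\rho)\log\varepsilon.$$
It also gives $\operatorname{tr}X\log Y_\varepsilon\ge\operatorname{tr}X\log Y$: compare $Y_\varepsilon+\delta I$ with $Y+\delta I$, and let $\delta\searrow0$.

Since $w\perp\mathcal R(X)$, we have $\operatorname{tr}X_\varepsilon\log X_\varepsilon=\operatorname{tr}X\log X+\varepsilon\log\varepsilon$. Combining these facts,
$$D(X_\varepsilon\|Y_\varepsilon)\le D(X\|Y)+\rho\varepsilon\log\varepsilon-\varepsilon\log\gamma.$$
This proves the first claim. The inner product in the second claim is $\tau\rho\varepsilon\log\varepsilon+O(\varepsilon)$, which is negative for small $\varepsilon$ if $\tau>0$. □

**Proposition 4.3.** *Every face $G$ of $\mathcal D_n$ is a strongly decent cone.*

**Proof.** Let $F$ be a face of $G$, with supports $V,W$. Visibility now refers to the cone $G$. Put
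$$Q_0=\{(0,vv^\dagger,0)\mid v\in V,\ \|v\|=1\}\cup\{(0,0,ww^\dagger)\mid w\in W,\ \|w\|=1\}.$$
This is a compact subset of $G^*\setminus F^\perp$. Every point of $F$ that is not full is orthogonal to one of its members.

*Case 1: $F$ is a graph face.* By Lemma 4.1, no point of $\operatorname{rb}F$ is full. So $Q_0$ is a witness set, and $F$ has no hidden points.

In the remaining cases, $F=\mathcal D(V,W)$ and $G=\mathcal D(V',W')$, with $V\subseteq V'$ and $W\subseteq W'$. Put $U=V'\cap V^\perp$.

*Case 2: $U$ is not orthogonal to $W$.* Choose a unit vector $w\in U$ not orthogonal to $W$. Let $x\in F$ be full, and let $y=(\tau,A,B)\in G^*$ be orthogonal to $x$. Then $\tau\ge0$, because $(1,0,0)\in G$. The points $x_\varepsilon$ of Lemma 4.2 lie in $G$, so $\tau=0$.

Hence $y$ is orthogonal to $x+(1,0,0)\in\operatorname{ri}F$, and so $y\in F^\perp$. Thus no full point is visible, and $Q_0$ is again a witness set.

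*Case 3: $U\perp W$.* We show that $F$ is projectionally exposed in $G$, in the sense of Borwein and Wolkowicz [6]. Let $P$ be the projector onto $W$, let $P'=I-P$, and define the linear map
$$\pi(t,X,Y)=(t-\operatorname{tr}P'X+\operatorname{tr}P'Y,\ PXP,\ PYP).$$
By (7) and (8), $\pi\mathcal D_n\subseteq\mathcal D_n$. Since $PV'=V$, we get $\pi G\subseteq F$. Also, $\pi$ is the identity on $\operatorname{lin}F$.

So for $q\in F^*$, the vector $\pi^*q$ lies in $G^*$ and agrees with $q$ on $\operatorname{lin}F$. Therefore $\{\pi^*q\mid q\in F^*\cap\operatorname{lin}F,\ \|q\|=1\}$ is a witness set, and $F$ has no hidden points. □

### 4.3. The dual cone

The splitting argument below is related to the known equality conditions for the convexity of relative entropy [7]. We prove directly what we need.

**Proposition 4.4.** *The cone $\mathcal D_n^*$ is strongly decent.*

**Proof.** Let $F$ be a face of $\mathcal D_n^*$. Then $G=\mathcal D_n\cap F^\perp$ is a face of $\mathcal D_n$; let $V,W$ be its supports. A point $x\in F$ is visible exactly when the face $G'=\mathcal D_n\cap x^\perp$ strictly contains $G$. So we need a compact set $Q\subseteq\mathcal D_n\setminus G$ that meets every such $G'$.

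*Case 1: $G=\mathcal D(V,W)$.* Take
$$Q=\{(0,0,ww^\dagger)\mid w\perp W,\ \|w\|=1\}\cup\{(0,vv^\dagger,vv^\dagger)\mid v\perp V,\ \|v\|=1\}.$$
By Lemma 4.1, $G'=\mathcal D(V',W')$ with $W'\supsetneq W$ or $V'\supsetneq V$. Accordingly, $G'$ meets the first or the second part of $Q$.

*Case 2: $G$ is a graph face.* Take
$$Q=\{q=(t,X,Y)\in\mathcal D_n\mid\|q\|=1,\ \mathcal R(Y)\perp W\}.$$
This set is compact. It misses $G$, since a point of $G$ with $Y=0$ is zero.

Let $x=(\tau,A,B)$ be visible. If $\tau=0$, then $(1,0,0)\in G'\cap Q$. Otherwise we may assume $\tau=1$. Then
$$\varphi(X,Y)=D(X\|Y)+\operatorname{tr}AX+\operatorname{tr}BY$$
is nonnegative and sublinear, and $G'$ is the graph of $D$ over the zeros of $\varphi$. By Lemma 4.2, every zero satisfies $\mathcal R(X)=\mathcal R(Y)$.

Take zeros $(X,Y)$ and $(X',Y')$ corresponding to points of $\operatorname{ri}G$ and $\operatorname{ri}G'$. Their ranges are $W$ and some $W'\supseteq W$. Since $G$ misses $\operatorname{ri}G'$, Lemma 4.1 gives $W\ne W'$. We restrict to matrices on $W'$, compressing $A$ and $B$, so that $X',Y'\succ0$. Let $P$ be the projector onto $W$, and let $P'=I-P\ne0$. We claim that
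$$P'AP=P'BP=0.\tag{13}$$

For $\varepsilon>0$, the positive definite pair $(X_\varepsilon,Y_\varepsilon)=(X+\varepsilon X',Y+\varepsilon Y')$ is a zero of $\varphi$, hence a minimizer. Differentiating in the first argument gives
$$\log X_\varepsilon+I-\log Y_\varepsilon+A=0.\tag{14}$$
Let $X^+$ be the pseudoinverse of $X$, so that $P=XX^+$. Since $\|\log X_\varepsilon\|=O(|\log\varepsilon|)$ as $\varepsilon\searrow0$,
$$(\log X_\varepsilon)P=\bigl(X_\varepsilon\log X_\varepsilon-\varepsilon(\log X_\varepsilon)X'\bigr)X^+\longrightarrow(X\log X)X^+.$$
Hence $P'(\log X_\varepsilon)P\to0$, and the same holds for $Y_\varepsilon$. So (14) gives $P'AP=0$.

Next, conjugate $X$ and $Y$ by $e^{sZ}$, where $Z^\dagger=-Z$. This leaves $D$ unchanged, and $\varphi$ is least at $s=0$. Differentiating gives
$$\operatorname{tr}Z(XA-AX+YB-BY)=0.$$
The matrix in parentheses is skew-Hermitian, and $Z$ is arbitrary, so this matrix is zero. Multiplying it on the left by $P'$ gives $P'AX+P'BY=0$. Since $P'AX=P'APX=0$, we get $P'BY=0$. Hence $P'BP=0$, and (13) is proved.

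By (13) and (8),
$$0=\varphi(X',Y')\ge\varphi(PX'P,PY'P)+\varphi(P'X'P',P'Y'P').$$
Both terms on the right are nonnegative, so both vanish. As $P'Y'P'\neq0$, the second pair gives, after normalization, a point of $G'\cap Q$. □

**Proof of Theorem 1.3.** (a) Nice cones are facially exposed [16, Theorem 3]. Amenable cones are nice, as shown in [11], or by Theorem 1.2. Together with Proposition 4.1, this proves the forward implications.

Conversely, let $K$ be facially exposed. For $x\in\operatorname{rb}F$, a vector exposing $\operatorname{face}(x,K)$ shows that $x$ is visible. So $L=\operatorname{lin}F$ satisfies condition (iii) of the Main Theorem. If $F$ is decent, then $K^*+F^\perp$ is closed. If $F$ is strongly decent, then Theorem 1.2 also gives the error bound.

(b) By Propositions 4.1 and 4.3, every face of each factor is a strongly decent cone, or a decent cone in the case of a nice factor. Faces of a product are products of faces. So we may apply Proposition 4.2(a), and then Proposition 4.2(b).

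(c) This follows from Propositions 4.4 and 4.2(a). □

## 5. An explicit test and examples

Let
$$K=N\times\mathcal D_{n_1}\times\dots\times\mathcal D_{n_k},\tag{15}$$
where $N$ is nice. Write $(\bar t_j,\bar X_j,\bar Y_j)$ for the component of $\bar x$ in $\mathcal D_{n_j}$. Call block $j$ *critical* if
$$\bar t_j>D(\bar X_j\|\bar Y_j)\qquad\text{and}\qquad\mathcal R(\bar X_j)\ne\mathcal R(\bar Y_j).$$
Let $\widehat K$ be obtained from $K$ by keeping only the constraints $X_j\succeq0$ and $Y_j\succeq0$ in each critical block.

**Theorem 5.1.** *For the cone (15), the set $M^*K^*$ is closed if and only if (DIR) holds and*
$$L\cap\operatorname{lin}F\cap\widehat K=L\cap K.\tag{16}$$
*If $N$ is amenable, then these conditions are also equivalent to the error bound in Theorem 1.2(a).*

**Proof.** The face $F$ is a product of faces $F_j$ of the factors. Use the witness sets from the proof of Proposition 4.3, with $G=\mathcal D_{n_j}$. There $U=V^\perp$, so Case 2 occurs exactly for the critical blocks. For such a block, $\operatorname{lin}F_j\cap Q_0^*$ consists of the points of $\operatorname{lin}F_j$ with $X_j,Y_j\succeq0$.

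In every other block, including $N$, the face $F_j$ has no hidden points. The implication (iii) ⇒ (iv), applied to the subspace $\operatorname{lin}F_j$, gives $\operatorname{lin}F_j\cap Q_j^*=F_j$ for its witness set $Q_j$.

So the witness set $Q$ of Proposition 4.2(a) satisfies $\operatorname{lin}F\cap Q^*=\operatorname{lin}F\cap\widehat K$. Theorems 1.1 and 1.2 now apply. □

In words, (16) says that the critical entropy inequalities are redundant on the span of the feasible set.

For exponential cones all $n_j$ equal one, and a critical inequality reads $t_j\ge0$ on $\operatorname{lin}F$. So (16) holds if and only if each of the convex systems
$$z\in L\cap\operatorname{lin}F\cap\widehat K,\qquad t_j(z)=-1\qquad(j\text{ critical})$$
is infeasible. Given $\bar x$, at most $k$ convex feasibility problems are thus added to (DIR).

In both examples below, $L\subseteq\operatorname{lin}F$. So (DIR) holds for every value of the parameter, and cannot distinguish the closed images from the others.

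**Example 5.1.** Let $K=\mathcal D_1\times\mathbb R_+$ and $M(t,v)=((t,0,v),\ t-\gamma v)$, with $\gamma\in\mathbb R$. At an interior point of the feasible set, $t$ and $v$ are positive, so the entropy block is critical. Condition (16) asks whether $v\ge0$ and $t\ge\gamma v$ imply $t\ge0$. Hence $M^*K^*$ is closed if and only if $\gamma\ge0$.

To check this directly, note that
$$\mathcal D_1^*=\{(\tau,a,b)\mid\tau>0,\ b\ge\tau e^{-1-a/\tau}\}\cup(\{0\}\times\mathbb R_+^2).$$
Therefore
$$M^*K^*=\bigl(\{(\tau,b)\mid\tau\ge0,\ b>0\}\cup\{0\}\bigr)+\mathbb R_+(1,-\gamma).$$
For $\gamma\ge0$ this is $\operatorname{cone}\{(0,1),(1,-\gamma)\}$. For $\gamma<0$ it misses the limit point $(1,0)$.

**Example 5.2.** Let $K=\mathcal D_2\times\mathbb R^3_+$, let $\gamma>0$, and let
$$M(u,a,c)=\left(\left(0,\begin{pmatrix}u&0\\0&0\end{pmatrix},\begin{pmatrix}a&c\\c&a\end{pmatrix}\right),\ a-\gamma u,\ 3a-5c,\ 3a+5c\right).$$
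For $u>0$ and $a>|c|$, the relative entropy of the two matrices is $u\log\bigl(u/\sqrt{a^2-c^2}\bigr)$. For small $u>0$, the point $(u,1,0)$ is interior to the feasible set, and it shows that the entropy block is critical.

Condition (16) asks whether $0\le u\le a/\gamma$ and $|c|\le3a/5$ imply $u\le\sqrt{a^2-c^2}$. For fixed $a$, the least value of the square root is $4a/5$. Hence $M^*K^*$ is closed if and only if $\gamma\ge5/4$. The system has a Lipschitz error bound for exactly the same values of $\gamma$.

**Remark 5.1.** Consider a feasible system $b-Ax\in K$, and put $M(x,s)=(sb-Ax,s)$. Strong duality with dual attainment holds for every objective with finite optimal value if and only if $M^*(K^*\times\mathbb R_+)$ is closed [17, Lemma 2]. So Theorem 5.1 also characterizes uniform duality for systems over the cones (15).

## 6. The sum of two closed convex cones

Let $K_1,K_2$ be closed convex cones in the same space. Fix $\tilde x\in\operatorname{ri}(K_1\cap K_2)$, and put $F_i=\operatorname{face}(\tilde x,K_i)$. For $x\in K_1\cap K_2$, consider the equality
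$$\operatorname{dir}(x,K_1)\cap\operatorname{dir}(x,K_2)=\operatorname{cl}\operatorname{dir}(x,K_1)\cap\operatorname{cl}\operatorname{dir}(x,K_2).\tag{17}$$
The following result extends [15, Theorem 5.1] from nice cones to decent cones.

**Theorem 6.1.** *Suppose that $F_1,F_2$ have witness sets $Q_1,Q_2$, and put $E_i=\operatorname{lin}F_i\cap Q_i^*$. Then the following are equivalent:*

(i) *$K_1^*+K_2^*$ is closed;*

(ii) *(17) holds at every $x\in K_1\cap K_2$ with $\operatorname{cl}\operatorname{dir}(x,K_i)=\operatorname{cl}\operatorname{dir}(\tilde x,K_i)$ for $i=1,2$;*

(iii) *(17) holds at $\tilde x$, and $E_1\cap E_2=K_1\cap K_2$.*

*If both faces are strongly decent, then these are also equivalent to the existence of $\kappa$ with*
$$\operatorname{dist}(z,K_1\cap K_2)\le\kappa\bigl(\operatorname{dist}(z,K_1)+\operatorname{dist}(z,K_2)\bigr)\quad\text{for all }z.$$

**Proof.** As in [15], take $K=K_1\times K_2$ and $Mx=(x,x)$. Then $M^*K^*=K_1^*+K_2^*$ and $F=F_1\times F_2$. The cones of feasible directions in $K$, and their closures, are the products of those in the factors. Proposition 4.2(a) gives a witness set $Q$ with $\operatorname{lin}F\cap Q^*=E_1\times E_2$.

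So (ii) and (iii) are conditions (ii) and (iv) of the Main Theorem. The last statement follows from Theorem 1.2. □
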